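# A NEARLY OPTIMAL DERIVATIVE-FREE SMOOTHING ALGORITHM FOR FINITE MINIMAX PROBLEMS WITH FEW COMPONENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function values are needed to find an $\epsilon$-stationary point of the maximum of $q$ smooth, Lipschitz, possibly nonconvex functions of $n$ variables under linear constraints. Let $\tau=L\Delta/\epsilon^2$, where $L$ bounds the Hessians and $\Delta$ the initial gap. We give a randomized algorithm that observes one number per evaluation, the value of the exponential smoothing function, possibly at infeasible points. For fixed $\sigma>0$, it uses $n\tau$ evaluations up to logarithmic factors whenever $q$ plus the rank of the constraints is at most $n^{1/3-\sigma}$. The ill-conditioning of the smoothing function enters only through the logarithms.

We also prove two lower bounds for randomized methods with exact values. They assume that $q\le n/2$ and that $n/\ln^2\tau$, $\tau/\sqrt q$ and the Lipschitz bound are large enough. Up to logarithmic factors, $n\tau$ evaluations are necessary even if all the components are observed, and $n\sqrt q\,\tau$ are necessary if only their maximum is observed. Where all these conditions hold, sampling the smoothing function is therefore nearly optimal, while sampling the objective loses a power of $q$.

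*Key words:* Derivative-free optimization, finite minimax problems, exponential smoothing, evaluation complexity.

*AMS subject classifications:* 65K05, 90C47, 90C56, 90C60

## 1. Introduction

A design problem often asks for the best worst case over several simulated responses whose derivatives are unavailable. The objective is then a maximum of smooth functions, and a search along finitely many directions can stall at one of its kinks. Liuzzi, Lucidi and Sciandrone [1] avoid this by sampling the exponential smoothing function $f(x,\mu)$ while reducing $\mu$, and they prove that a subsequence of their iterates converges to a stationary point. Their experiments suggest two further conclusions: sampling $f(x,\mu)$ is better than sampling the maximum, and a gradual reduction of $\mu$ controls the curvature of $f(\cdot,\mu)$, which grows like $1/\mu$. We ask whether these conclusions remain true for the best possible methods.

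Known bounds do not answer this question. Direct search on a smoothing function has complexity $O(|\ln\epsilon|\epsilon^{-3})$, with stationarity measured by the smoothed gradient [2]. Methods whose cost depends on the spectrum of the Hessian [3] still pay a power of $1/\mu$. The rate $\epsilon^{-2}$ can be obtained from values of the maximum, but with additional factors. Protasov's method [4] inside a proximal point iteration costs about $n^2\epsilon^{-2}$, and finite differences in a bundle method [5] lead to $n\epsilon^{-2}$ times a power of $q$. The smooth rate $n\epsilon^{-2}$ is attained by methods that observe every component and estimate all $nq$ entries of the Jacobian [6].

In this paper we show that scalar values of $f(x,\mu)$ suffice for the smooth rate, up to logarithms, when $q$ plus the rank of the constraints is at most $n^{1/3-\sigma}$ (Theorem 4.3). The method is randomized and, unlike that of [1], may sample infeasible points. It eliminates a random fraction $1/K$ of the variables by minimization. Near its minimizer, the remaining problem has condition number $O(K(1+\ln q))$, independently of $\mu$. An accelerated method solves it with about $\sqrt K$ eliminations, each of which is a problem of the same kind in $K$ times fewer variables. Reducing $\mu$ gradually at every level of this recursion keeps the iterates where the condition number bound holds.

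We then prove that, for a range of parameters that allows $n$ to be as small as a multiple of $\ln^2\tau$, this rate is nearly optimal, and that every method sampling only the maximum loses a factor of about $\sqrt q$ (Theorem 5.4).

Several ingredients come from earlier work. The recursion resembles recursive preconditioning [7], and random subspaces are used against large eigenvalues in [8]. Our hard functions use the gates and soft projections of [9], arranged in a binary tree. The factor $\sqrt q$ is familiar from finite-sum optimization [10]. The treatment of exact values of a maximum follows ideas from the convex lower bounds of [11] and [12]. For $q=1$, related nonconvex lower bounds are proved in [13], [14] and, with gradients in fixed dimension, in [15].

Section 2 states the problem and the properties of the smoothing function. Section 3 analyzes one elimination. Section 4 gives the algorithm and its complexity, and Section 5 gives the lower bounds.

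## 2. Problem definition and smooth approximation

We consider the problem

$$\min_{x\in\mathcal F} f(x),\qquad f(x)=\max_{1\le i\le q}f_i(x),\qquad \mathcal F=\{x\in R^n: Ax\le b\}, \tag{1}$$

with a given starting point $x_0\in\mathcal F$. Norms are Euclidean or spectral, and $P_S$ denotes projection onto $S$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, with $\|\nabla f_i\|\le G$ and $\|\nabla^2 f_i\|\le L$ on $R^n$. Moreover, $f(x_0)-\inf_{\mathcal F}f\le\Delta$.*

Let $T(y)$ be the cone of feasible directions at $y$, and let $Df(y,d)$ be the directional derivative. We use the notion of near stationarity that is standard for weakly convex problems [16].

**Definition 2.1.** A point $x\in\mathcal F$ is *$\epsilon$-stationary* if some $y\in\mathcal F$ satisfies

$$\|y-x\|\le\epsilon/L,\qquad Df(y,d)\ge-\epsil\|d\|\quad\text{for all }d\in T(y).$$

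A method knows $n,q,A,b,x_0,L,G,\Delta$ and $\epsilon$. It chooses its evaluations adaptively, by measurable and possibly randomized rules, and its cost is the largest number of evaluations it can make. We assume $\epsilon<G$ and $\tau\ge1$, and put

$$\tau=\frac{L\Delta}{\epsilon^2},\qquad r=\min\{n,\ q+\operatorname{rank}A\},\qquad \ell=1+\ln\frac{nq\tau G}{\epsilon},\qquad \beta=1+\ln q.$$

The smoothing function is

$$f(x,\mu)=\mu\ln\sum_{i=1}^q\exp(f_i(x)/\mu),\qquad f(x,0)=f(x).$$

Until the end of Section 4 we measure $x$ in units of $\epsilon/L$, and function values and $\mu$ in units of $\epsilon^2/L$. Thus $L=\epsilon=1$, $G>1$ and $\Delta=\tau$. For a center $\bar x\in R^n$, define

$$\varphi_\mu(x)=f(x,\mu)+\sqrt{4G^2\operatorname{dist}(x,\mathcal F)^2+\mu^2},\qquad \Phi_\mu(x)=\varphi_\mu(x)+\|x-\bar x\|^2.$$

One value of $f(x,\mu)$ gives one value of $\Phi_\mu$. For $z\in R^n$, the subspace

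$$N(z)=\{w: Aw=0,\ \nabla f_i(z)^Tw=0,\ i=1,\dots,q\}$$

has codimension at most $r$. It is used only in the analysis.

**Proposition 2.2.**

(i) *For $\mu\ge0$, $\varphi_\mu$ is $3G$-Lipschitz and $\Phi_\mu$ is $1$-strongly convex.*

(ii) *For $\mu'\ge\mu\ge0$, we have $0\le\Phi_{\mu'}-\Phi_\mu\le\beta(\mu'-\mu)$.*

(iii) *For $\mu>0$, $\nabla\Phi_\mu$ is Lipschitz with constant $3+5G^2/\mu$.*

(iv) *For $\mu>0$, all $x,z$ and all $w\in N(z)$, the function $t\mapsto\Phi_\mu(x+tw)$ is twice continuously differentiable, and*

$$\frac{d^2}{dt^2}\Phi_\mu(x+tw)\Big|_{t=0}\le\Big(3+\frac{\|x-z\|^2}{\mu}\Big)\|w\|^2. \tag{2}$$

**Proof.** Let $\lambda_i$ be proportional to $\exp(f_i(x)/\mu)$, with sum one. Then $\nabla_xf(x,\mu)=\sum_i\lambda_i\nabla f_i(x)$ and $\partial_\mu f(x,\mu)=-\sum_i\lambda_i\ln\lambda_i\in[0,\ln q]$. Also,

$$w^T\nabla_x^2f(x,\mu)w=\sum_i\lambda_iw^T\nabla^2f_i(x)w+\frac1\mu\operatorname{Var}_\lambda\big(\nabla f_i(x)^Tw\big).$$

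The square root in $\varphi_\mu$ is the infimal convolution of the indicator of $\mathcal F$ with $\sqrt{4G^2\|\cdot\|^2+\mu^2}$. It is therefore convex and $2G$-Lipschitz, and its gradient is $4G^2/\mu$-Lipschitz. It is also nondecreasing and $1$-Lipschitz in $\mu$. These facts give (i)–(iii), with $\mu=0$ obtained as a limit.

If $w\in N(z)$, the square root is constant along $w$, and

$$|\nabla f_i(x)^Tw|=|(\nabla f_i(x)-\nabla f_i(z))^Tw|\le\|x-z\|\,\|w\|.$$

This gives (iv). □

Put $\mu_0=2G^2$, and let $\bar\mu$ be the largest number $2^{-j}\mu_0$, with $j$ an integer, that is at most $1/(64\beta)$. We use only parameters in $[\bar\mu,\mu_0]$. All the corresponding gradients are Lipschitz with constant

$$\Lambda=3+5G^2/\bar\mu,\qquad\text{and}\qquad \ln\Lambda\le C\ell.$$

## 3. Derivative-free convergence conditions

We allow an arbitrary error of size at most $\eta$ in each function value. Consider forward differences with step $\zeta/(\Lambda\sqrt n)$ along an orthonormal basis of a $k$-dimensional subspace. They use $k+1$ values and give the projected gradient with error at most $\zeta/2+2n\Lambda\eta/\zeta$. This is at most $\zeta$ provided that

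$$\eta\le\zeta^2/(4n\Lambda). \tag{3}$$

We call this a *difference gradient with tolerance $\zeta$*. A point of an affine subspace $\mathcal A$ is a *$\delta$-minimizer* if its value exceeds the minimum on $\mathcal A$ by at most $\delta$.

Small subspaces are handled by the classical method of centers of gravity.

**Proposition 3.1.** *Let $\dim\mathcal A=k\ge1$ and $0<\delta\le\bar\mu$, and suppose that (3) holds for $\zeta=\delta/(16G)$. A $\delta$-minimizer of $\Phi_\mu$ on $\mathcal A$ can be found with $Ck^2\ln(G\Lambda/\delta)$ values.*

**Proof.** By Proposition 2.2(i), the minimizer $x^*$ is within $3G/2$ of $P_{\mathcal A}\bar x$. Start from the ball of radius $2G$ about $P_{\mathcal A}\bar x$ in $\mathcal A$. At the centroid $x_t$ of the current set, compute a difference gradient $g_t$ with tolerance $\zeta$. Keep the half-space $g_t^T(x-x_t)\le0$, or stop if $g_t=0$. Each cut leaves at most a fraction $1-1/e$ of the volume [17].

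The ball of radius $\sqrt{\delta/(2\Lambda)}$ about $x^*$ lies in the initial set. Hence, within $Ck\ln(G\Lambda/\delta)$ steps, some point $x$ of this ball satisfies $g_t^T(x-x_t)\ge0$. By convexity,

$$\Phi_\mu(x_t)\le\Phi_\mu(x)+4G\zeta\le\Phi_\mu(x^*)+\delta/2.$$

Since $2\eta\le\delta/2$, the centroid with the least observed value is a $\delta$-minimizer. □

Now let $\mathcal A=z+W$, where $W$ has dimension $k$. Fix an integer $K\ge16$, and split $W$ into orthogonal subspaces $S$ and $Y$. We shall eliminate the variables in $S$, and we require that they can cancel any motion in the directions of high curvature.

**Assumption 2.** *For every $e\in Y$ there is $\xi\in S$ such that $e+\xi\in N(z)$ and $\|e+\xi\|^2\le3K\|e\|^2$.*

**Proposition 3.2.** *Given $z$ and $W$, let $S$ be a uniformly random subspace of $W$ of dimension $k'=\lceil k/K\rceil\ge144r$. Then Assumption 2 holds with probability at least $1-2e^{-k'/288}$.*

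**Proof.** Let $V$ be the orthogonal complement of $W\cap N(z)$ in $W$, and let $r'=\dim V\le r$. The case $r'=0$ is trivial. By rotation invariance, we may fix $S$ and regard $V$ as the range of a standard Gaussian $k\times r'$ matrix.

For a standard Gaussian $p\times r'$ matrix with $p\ge r'$, each of the bounds

$$\sigma_{\min}\ge\sqrt p-\sqrt{r'}-t,\qquad \sigma_{\max}\le\sqrt p+\sqrt{r'}+t$$

fails with probability at most $e^{-t^2/2}$ [18]. Apply the first to the $k'$ rows corresponding to $S$ and the second to the whole matrix, with $t=\sqrt{k'}/12$. With the stated probability,

$$\|P_Sv\|\ge\tfrac57\sqrt{k'/k}\,\|v\|\ge\|v\|/\sqrt{2K}\qquad\text{for all }v\in V.$$

The adjoint map $P_V:S\to V$ then has a right inverse of norm at most $\sqrt{2K}$. Thus there is $\xi\in S$ with $P_V(e+\xi)=0$ and $\|\xi\|^2\le2K\|e\|^2$. Since $e\perp\xi$, the result follows. □

Fix $\nu\in[\bar\mu,\mu_0]$ and define the reduced function

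$$\phi(y)=\min_{\xi\in S}\Phi_\nu(z+y+\xi),\qquad y\in Y.$$

Let $x(y)\in z+y+S$ be the point attaining this minimum. The function $\phi$ is $1$-strongly convex, and

$$\phi(y+e)\le\Phi_\nu(x(y)+e)\le\phi(y)+\nabla\Phi_\nu(x(y))^Te+\tfrac\Lambda2\|e\|^2\qquad(e\in Y).$$

It follows that $\phi$ is differentiable, with

$$\nabla\phi(y)=P_Y\nabla\Phi_\nu(x(y)). \tag{4}$$

Let $y^*$ be its minimizer, and put $\rho(y)=\sqrt{\phi(y)-\phi(y^*)}$. The quadratic bound gives $\|\nabla\phi\|^2\le2\Lambda\rho^2$, so $\rho$ is Lipschitz with constant $\sqrt{\Lambda/2}$.

The next proposition replaces $\Lambda$, near the minimizer, by a constant that does not depend on $\nu$ or $G$. Set

$$E=2\beta\nu,\qquad \kappa=3000K\beta,\qquad \theta=\kappa^{-1/2}.$$

**Proposition 3.3.** *Suppose that $z$ is an $E$-minimizer of $\Phi_\nu$ on $\mathcal A$ and that Assumption 2 holds. If $\rho(y)^2\le24E$, then*

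$$\phi(y+e)\le\phi(y)+\nabla\phi(y)^Te+\tfrac\kappa2\|e\|^2\quad\text{for all }e\in Y\text{ with }\|e\|^2\le48E/\kappa, \tag{5}$$

*and $\|\nabla\phi(y)\|\le\sqrt{2\kappa}\,\rho(y)$.*

**Proof.** Let $w=e+\xi$ be given by Assumption 2. Then $\|w\|^2\le48E$. By strong convexity, both $z$ and $x(y)$ are within $\sqrt{48E}$ of the minimizer of $\Phi_\nu$ on $\mathcal A$. Every point $x$ of the segment from $x(y)$ to $x(y)+w$ therefore satisfies

$$\|x-z\|^2\le432E=864\beta\nu.$$

By (2), the second derivative along this segment is at most $867\beta\|w\|^2\le\kappa\|e\|^2$. Moreover, $\nabla\Phi_\nu(x(y))$ is orthogonal to $S$, so $\nabla\Phi_\nu(x(y))^Tw=\nabla\phi(y)^Te$. Since $\phi(y+e)\le\Phi_\nu(x(y)+w)$, we obtain (5).

If $\nabla\phi(y)\ne0$, apply (5) to the vector of length $\sqrt{2/\kappa}\,\rho(y)$ opposite to the gradient. This gives $0\le2\rho(y)^2-\sqrt{2/\kappa}\,\rho(y)\|\nabla\phi(y)\|$, which proves the last assertion. □

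We apply Nesterov's accelerated iteration [19] to $\phi$, starting from $u_0=v_0=0$:

$$y_t=\frac{u_t+\theta v_t}{1+\theta},\qquad u_{t+1}=y_t-\frac{g_t}{\kappa},\qquad v_{t+1}=(1-\theta)v_t+\theta(y_t-g_t). \tag{6}$$

We must check that it stays in the region covered by Proposition 3.3 when $g_t$ is inexact.

**Proposition 3.4.** *Under the hypotheses of Proposition 3.3, let $0<\delta\le E$. Suppose that $g_t\in Y$ and*

$$\|g_t-\nabla\phi(y_t)\|\le\zeta:=\sqrt{\delta/(64\kappa\Lambda)}$$

*at every step. Then $\rho(u_t)^2\le\delta/4$ for $t\ge\sqrt\kappa\ln(32E/\delta)$.*

**Proof.** Put $U_t=\rho(u_t)^2+\frac12\|v_t-y^*\|^2$, so that $U_0\le2E$. We prove by induction that

$$\sqrt{U_t}\le(1-\theta/2)^t\sqrt{2E}+\sqrt\delta/4. \tag{7}$$

Assume (7) at step $t$. Then $U_t\le4E$. Strong convexity gives $\|u_t-v_t\|^2\le4U_t$, and hence $\|y_t-u_t\|^2\le4U_t/\kappa$. Proposition 3.3 at $u_t$ yields

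$$\rho(y_t)^2\le\big(\rho(u_t)+\sqrt{\kappa/2}\,\|y_t-u_t\|\big)^2\le6U_t\le24E.$$

Let $g=\nabla\phi(y_t)$, and let $u^+,v^+,U^+$ be the result of (6) with $g_t=g$. Proposition 3.3 at $y_t$ gives

$$\phi(u^+)\le\phi(y_t)-\|g\|^2/(2\kappa).$$

Expanding the square, and using its convexity and the identity $\theta(v_t-y_t)=y_t-u_t$, we find

$$\begin{aligned}\tfrac12\|v^+-y^*\|^2\le{}&\tfrac{1-\theta}2\|v_t-y^*\|^2+(1-\theta)g^T(u_t-y_t)\\&+\theta\big[g^T(y^*-y_t)+\tfrac12\|y^*-y_t\|^2\big]+\tfrac1{2\kappa}\|g\|^2.\end{aligned}$$

The last three terms are bounded, respectively, by $(1-\theta)(\phi(u_t)-\phi(y_t))$, $\theta(\phi(y^*)-\phi(y_t))$ and $\phi(y_t)-\phi(u^+)$. Thus $U^+\le(1-\theta)U_t$.

Replacing $g$ by $g_t$ moves each of $u^+$ and $v^+$ by at most $\zeta$. The Lipschitz property of $\rho$ gives

$$\sqrt{U_{t+1}}\le(1-\theta/2)\sqrt{U_t}+\sqrt\Lambda\,\zeta.$$

Since $\sqrt\Lambda\,\zeta=\theta\sqrt\delta/8$, this proves (7) at step $t+1$. The assertion follows from (7). □

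## 4. A derivative-free method and global complexity result

Fix $\sigma\in(0,1/4]$. For sufficiently large absolute constants $C_0,C_1$, set

$$k_0=\lceil C_0r\ell\rceil,\qquad K=\lceil(C_1\ell^4)^{1/\sigma}\rceil.$$

The method is a proximal point iteration whose subproblems are solved by a recursive procedure.

**Nested Smoothing Algorithm**

**Data.** $x_0\in\mathcal F$.

**Step 0.** Set $j=0$.

**Step 1.** *(Proximal step)* With center $\bar x=x_j$, compute $x_{j+1}=\mathrm{Min}(R^n,\bar\mu,\bar\mu)$.

**Step 2.** *(Stopping test)* If $\|x_{j+1}-x_j\|\le1/4$ or $j\ge32\tau$, return $P_{\mathcal F}x_{j+1}$. Otherwise increase $j$ by one and go to Step 1.

**Procedure** $\mathrm{Min}(\mathcal A,\mu,\delta)$

**Data.** An affine subspace $\mathcal A$ of dimension $k$, parallel to $W$; a parameter $\mu=2^{-i}\mu_0\in[\bar\mu,\mu_0]$; a tolerance $0<\delta\le\bar\mu$.

**Step 0.** *(Initialization)* If $k\le Kk_0$, return the point given by Proposition 3.1. Otherwise set

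$$z=P_{\mathcal A}\bar x,\qquad \nu=\mu_0,\qquad \zeta=\sqrt{\delta/(64\kappa\Lambda)},\qquad \delta'=\zeta^2/(8\Lambda^2).$$

**Step 1.** *(Choice of the subspace)* Draw a new uniformly random subspace $S\subset W$ of dimension $\lceil k/K\rceil$. Set $Y=W\cap S^\perp$, $u_0=v_0=0$ and $t^*=\lceil\sqrt\kappa\ln(64\beta\nu/\delta)\rceil$.

**Step 2.** *(Minimization of the reduced function)* Perform $t^*$ steps of (6), obtaining each $g_t$ as follows.

- **Step 2.1.** Compute $\tilde x_t=\mathrm{Min}(z+y_t+S,\nu,\delta')$.
- **Step 2.2.** Let $g_t$ be the difference gradient of $\Phi_\nu$ at $\tilde x_t$ along $Y$, with tolerance $\zeta/2$.

**Step 3.** *(New point)* Replace $z$ by $\mathrm{Min}(z+u_{t^*}+S,\nu,\delta')$.

**Step 4.** *(Update of the smoothing parameter)* If $\nu=\mu$, return $z$. Otherwise halve $\nu$ and go to Step 1.

Every recursive call restarts the smoothing parameter at $\mu_0$. Its trial points may thus be far from the solution of the calling problem, but the caller uses only the point that it returns.

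**Proposition 4.1.** *Suppose that every subspace drawn satisfies Assumption 2, and that (3) holds for every tolerance used. Then every call of* Min *returns a $\delta$-minimizer of $\Phi_\mu$ on $\mathcal A$.*

**Proof.** We use induction on the dimension. The case $k\le Kk_0$ is Proposition 3.1.

Suppose that $z$ is an $E$-minimizer of $\Phi_\nu$ on entering Step 1, where $E=2\beta\nu$. By the induction hypothesis,

$$\|\tilde x_t-x(y_t)\|\le\sqrt{2\delta'}=\zeta/(2\Lambda).$$

Together with (4), this gives $\|g_t-\nabla\phi(y_t)\|\le\zeta$. By Proposition 3.4, Step 3 produces a point with error at most $\delta/4+\delta'\le\delta$.

It remains to verify the supposition. Initially, for $x\in\mathcal A$,

$$\Phi_{\mu_0}(z)-\Phi_{\mu_0}(x)\le3G\|x-z\|-\|x-z\|^2\le9G^2/4\le2\beta\mu_0.$$

At each later entry, $z$ is a $\delta$-minimizer of $\Phi_{2\nu}$. By Proposition 2.2(ii), its error for $\Phi_\nu$ is at most $\beta\nu+\delta\le2\beta\nu$. □

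**Proposition 4.2.** *One proximal step draws at most $2n$ subspaces and uses at most*

$$(C\ell)^{C/\sigma}\big(n+n^{1/2+\sigma}r^{3/2-\sigma}\big)$$

*values. If $\eta\le e^{-C\ell^2}$, then (3) holds for all its tolerances.*

**Proof.** At depth $j$ of the recursion the dimension is $n_j=\lceil n/K^j\rceil$. Let $J$ be the first depth with $n_J\le Kk_0$. Then $K^J\le n$, and $n_j\le2n/K^j$ for $j\le J$.

Each level divides $\delta$ by $512\kappa\Lambda^3$. Since $J\le C\ell$ and $J\ln K\le\ell$, every call has

$$\ln(1/\delta)\le\ln(1/\bar\mu)+J\ln(512\kappa\Lambda^3)\le C\ell^2,$$

with $C$ independent of $K$. This proves the assertion about $\eta$.

A call runs through at most $C\ell$ values of $\nu$, and $t^*+1\le C\sqrt{K\ell}\,\ell^2$. By the choice of $K$, the number of calls that it makes directly is at most

$$C\sqrt K\,\ell^4\le M:=K^{1/2+\sigma}\le K/2.$$

There are consequently at most $M^j$ calls at depth $j$, and at most $\sum_{j<J}M^{j+1}\le2n$ subspaces are drawn. The executions of Step 2.2 use at most

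$$\sum_{j<J}M^{j+1}(n_j+1)\le3nM\sum_{j\ge0}(M/K)^j\le6nM$$

values. The calls at depth $J$ use at most

$$C\ell^2M^Jn_J^2\le C\ell^2(2n/n_J)^{1/2+\sigma}n_J^2\le C\ell^2n^{1/2+\sigma}(Kk_0)^{3/2-\sigma}.$$

Substituting the values of $K$ and $k_0$ completes the proof. □

We state the main result in the original units.

**Theorem 4.3.** *Let Assumption 1 hold, with $\epsilon<G$ and $\tau\ge1$, and let $\sigma\in(0,1/4]$. With probability at least $9/10$, the Nested Smoothing Algorithm returns an $\epsilon$-stationary point of Problem (1). It uses at most*

$$(C\ell)^{C/\sigma}\big(n+n^{1/2+\sigma}r^{3/2-\sigma}\big)\frac{L\Delta}{\epsilon^2} \tag{8}$$

*values of $f(x,\mu)$, at points that need not be feasible. Each value may have an error of size $e^{-C\ell^2}\epsilon^2/L$. If $r\le n^{1/3-\sigma}$, the bound is $(C\ell)^{C/\sigma}nL\Delta/\epsilon^2$.*

**Proof.** We work in the scaled units. There are at most $34\tau$ proximal steps, so (8) follows from Proposition 4.2. The last assertion follows from $(1/3-\sigma)(3/2-\sigma)\le1/2-\sigma$.

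At most $68n\tau$ subspaces are drawn. Each has dimension at least $k_0$ and is drawn after the corresponding $z$ has been determined. By Proposition 3.2, for $C_0$ large enough, all of them satisfy Assumption 2 with probability at least $9/10$. Assume that this happens.

Let $y$ minimize $\Phi_0$ with center $x_j$. Propositions 4.1 and 2.2 give

$$\Phi_0(x_{j+1})\le\Phi_0(y)+(\beta+1)\bar\mu\le\Phi_0(y)+\tfrac1{32},\qquad \|x_{j+1}-y\|\le\tfrac14.$$

If $\|x_{j+1}-x_j\|>1/4$, then $\Phi_0(y)\le\varphi_0(x_j)$ implies $\varphi_0(x_{j+1})<\varphi_0(x_j)-1/32$. Now $\varphi_0=f+2G\operatorname{dist}(\cdot,\mathcal F)$ is bounded below by $\inf_{\mathcal F}f$. Hence there are fewer than $32\tau$ such steps, and the algorithm stops with $\|x_{j+1}-x_j\|\le1/4$.

At that step $\|y-x_j\|\le1/2$. The optimality of $y$ gives

$$D\varphi_0(y,d)\ge-2(y-x_j)^Td\ge-\|d\|\qquad\text{for all }d.$$

If $y$ were infeasible, the derivative of $\varphi_0$ in the unit direction towards $P_{\mathcal F}y$ would be at most $-G<-1$. Thus $y\in\mathcal F$, and $Df(y,d)=D\varphi_0(y,d)\ge-\|d\|$ for $d\in T(y)$. Finally, $\|P_{\mathcal F}x_{j+1}-y\|\le1/4$. □

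## 5. Lower bounds and comparison of methods

In this section $\mathcal F=R^n$, $x_0=0$, and all values are exact. We construct problems in which a method must solve many independent subproblems in succession. Each subproblem hides a vector of dimension $d$ as a sum of $q$ terms.

Take a complete binary tree of height $J\ge0$, with leaves at height zero. The children of a node $\omega$ are $\omega0$ and $\omega1$. For each height $j$, introduce two blocks of variables $y^{j,0},y^{j,1}\in R^d$. Left children and the root use the first block of their height, and right children use the second. There is one further block $\xi\in R^q$. Any remaining coordinates are unused.

Put $R_j=\sqrt q\,(3/2)^j$. For a node $\omega$ of height $j$ with block $y$, define

$$p_\omega=\frac{y}{\sqrt{R_j^2+\|y\|^2}},\qquad s_\omega=v_\omega^Tp_\omega.$$

At an internal node, $v_\omega$ has law $N(0,I_d/d)$. At a leaf,

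$$v_\omega=(qd)^{-1/2}\sum_{i=1}^q a_{\omega,i},\qquad a_{\omega,i}\sim N(0,I_d).$$

All the vectors drawn are independent. Call the data *regular* if $0.9\le\|v_\omega\|\le1.1$ and $\|a_{\omega,i}\|\le2\sqrt d$ for all $\omega$ and $i$. This fails with probability at most $C2^Jqe^{-cd}$.

Fix smooth nondecreasing functions $\psi,\chi:R\to[0,1]$ with bounded first and second derivatives, such that

- $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$;
- $\chi=0$ on $(-\infty,1/8]$ and $\chi'\ge1$ on $[1/4,1/2]$.

Let $h_0=16R_0$ and $h_j=2h_{j-1}+20R_j$, so that $h_j\le76\sqrt q\,2^j$. At a leaf, set

$$H^i_\omega=-4R_0\big(2+\sqrt{q/d}\;a_{\omega,i}^Tp_\omega\big).$$

At a node of height $j\ge1$, set

$$\begin{aligned}H^i_\omega={}&(1-\psi(s_{\omega0}))H^i_{\omega0}-4R_j\chi(s_{\omega0})\\&+\psi(s_{\omega0})\big[H^i_{\omega1}-h_{j-1}-4R_j\psi(s_{\omega1})(2+s_\omega)\big].\end{aligned} \tag{9}$$

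The averages $H_\omega=q^{-1}\sum_iH^i_\omega$ satisfy the same recursion, with $H_\omega=-4R_0(2+s_\omega)$ at the leaves. For regular data, induction gives $-h_j\le H_\omega\le0$. Denote the root by $o$, and define

$$Q=\sum_{j=0}^J\sum_{e=0}^1\sqrt{R_j^2+\|y^{j,e}\|^2},\qquad f_i=Q+H^i_o+\sqrt q\,\Gamma\Big(\xi_i-\frac1q\sum_{l=1}^q\xi_l\Big).$$

The constant $\Gamma$ is specified next.

**Proposition 5.1.** *There are absolute constants $C_2,L_0\ge1$ such that, with $\Gamma=C_2\sqrt q\,(4/3)^J$ and regular data,*

$$\|\nabla H^i_o\|\le\Gamma,\qquad \|\nabla f_i\|\le Cq(4/3)^J,\qquad \|\nabla^2f_i\|\le L_0,\qquad f(0)-\inf f\le76\sqrt q\,2^J.$$

**Proof.** At height $j$, the first and second derivatives of $p_\omega$, $s_\omega$, $\psi(s_\omega)$ and $\chi(s_\omega)$ have norms at most $C/R_j$ and $C/R_j^2$, respectively. Let $m_j,m_j',m_j''$ be the suprema of $|H^i_\omega|$, $\|\nabla H^i_\omega\|$ and $\|\nabla^2H^i_\omega\|$ over that height. Then $m_0\le Cq$, $m_0'\le C\sqrt q$ and $m_0''\le C$.

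The two children enter (9) through a convex combination. The product rule therefore gives

$$m_j\le m_{j-1}+Cq2^j,\qquad m_j'\le m_{j-1}'+\frac{Cq2^j}{R_j},\qquad m_j''\le m_{j-1}''+\frac{Cm_{j-1}'}{R_j}+\frac{Cq2^j}{R_j^2}.$$

Successively, we obtain $m_j\le Cq2^j$, $m_j'\le C\sqrt q\,(4/3)^j$ and $m_j''\le m_{j-1}''+C(8/9)^j$. Also, $\|\nabla Q\|\le\sqrt{2J+2}$ and $\|\nabla^2Q\|\le1$. This proves the derivative bounds.

All components agree at the origin, so $f(0)\le Q(0)$. Everywhere, $f\ge q^{-1}\sum_if_i=Q+H_o\ge Q(0)-h_J$. □

**Proposition 5.2.** *For regular data, $\|\nabla(Q+H_o)\|\le1/10$ implies $s_o>1/2$.*

**Proof.** First consider the block $y$ of one node, and omit subscripts. We claim that

$$\alpha\ge4R,\quad\|p-\alpha\nabla_ys\|\le1/10\qquad\Longrightarrow\qquad s>1/2. \tag{10}$$

Put $t=\alpha/\sqrt{R^2+\|y\|^2}$. The vector in (10) is $g=(1+ts)p-tv$, so

$$v^Tg=s-t(\|v\|^2-s^2),\qquad p^Tg=\|p\|^2-ts(1-\|p\|^2).$$

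Suppose that $s\le1/2$. Since $|v^Tg|\le0.11$ and $|s|\le\|v\|$, the first identity gives $s\ge-0.11$. It then gives $t\le0.61/0.56<2$. Thus $\sqrt{R^2+\|y\|^2}>2R$, and $\|p\|^2>3/4$. The second identity yields $p^Tg>1/2$, a contradiction. This proves (10).

For a node $\omega$, let $X_\omega$ consist of its own block and all blocks of smaller height. The function $H_\omega$ depends only on $X_\omega$. It depends on its own block only through $s_\omega$, and is nonincreasing in $s_\omega$. We prove the following statement by induction on the height.

*If $\vartheta$ is nonincreasing and $C^1$, and the gradient of $Q+H_\omega+\vartheta(s_\omega)$ with respect to $X_\omega$ has norm at most $1/10$ at a point, then $s_\omega>1/2$ there.*

At a leaf this is (10). At a node of height $j\ge1$ there are three cases.

(a) If $s_{\omega0}<1/4$, then locally $H_\omega=H_{\omega0}-4R_j\chi(s_{\omega0})$. The induction hypothesis gives $s_{\omega0}>1/2$, which is impossible.

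(b) If $1/4\le s_{\omega0}\le1/2$, use the averaged form of (9). Its bracket does not depend on the block of $\omega0$, and is at most $-h_{j-1}\le H_{\omega0}$. Hence $\partial H_\omega/\partial s_{\omega0}\le-4R_j$. Applying (10) to that block gives a contradiction.

(c) If $s_{\omega0}>1/2$, then, as a function of $X_{\omega1}$, $H_\omega$ equals $H_{\omega1}-4R_j(2+s_\omega)\psi(s_{\omega1})$ plus a constant. The induction hypothesis gives $s_{\omega1}>1/2$. It follows that $\partial H_\omega/\partial s_\omega=-4R_j$, and (10) gives $s_\omega>1/2$.

Taking $\omega=o$ and $\vartheta=0$ completes the proof. □

Let $c_0$ be the constant of Proposition A.1 in the appendix, and put $N_0=\lfloor c_0qd/\ln(2q)\rfloor$.

**Proposition 5.3.** *A method that makes fewer than $2^JN_0$ evaluations of $f$ returns a point with $s_o\le1/8$, except with probability $C4^Jqd\,e^{-cd}$ over the data and its own random choices.*

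**Proof.** Fix the random choices of the method, and count its output as one more query. Number the leaves from left to right. Divide the queries into phases of length $N_0$. In phase $t$, call a node *open* if its subtree contains a leaf numbered $t$ or higher.

Consider a modified run. In phase $t$, its answers are computed after replacing $\psi(s_\omega)$ and $\chi(s_\omega)$ by zero for every open $\omega$. This has two effects on (9).

- The vector of an open internal node disappears, because its right child is also open.
- Every leaf after $t$ disappears, because it lies in a right subtree whose left sibling is open.

An answer in phase $t$ thus has the form

$$\max_i\,(b_i+a_{t,i}^Tu),$$

where $b$ and $u$ depend only on the query and on the data of nodes that are not open. Answers in earlier phases do not depend on any node that is open in phase $t$.

Consider a query of phase $t$. It is independent of $v_\omega$ for every open node other than leaf $t$. For such a node, the Gaussian tail bound gives $\Pr(s_\omega>1/8)\le e^{-d/128}$. For leaf $t$, condition on all other data and apply Proposition A.1. This gives $\Pr(s_t>1/8)\le Ce^{-cd}$.

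There are at most $2^JN_0$ queries and $2^{J+1}$ nodes. Outside an event of the stated probability, every query therefore has $s_\omega\le1/8$ for all nodes open in its phase. The modified answers then equal the true ones, and the two runs coincide. The root is open in every phase, which proves the result. □

**Theorem 5.4.** *There are absolute constants $C,c>0$ with the following property. Suppose that*

$$q\le n/2,\qquad \tau\ge C\sqrt q,\qquad n\ge C\ln^2\tau,\qquad G\ge Cq\sqrt{L\Delta}. \tag{11}$$

*Consider a randomized method that finds an $\epsilon$-stationary point, with probability at least $1/2$, for every unconstrained problem satisfying Assumption 1.*

(i) *If it observes only exact values of $f$, its cost is at least*

$$\frac{c\,n\sqrt q}{\ln\tau\,\ln(2q)}\cdot\frac{L\Delta}{\epsilon^2}.$$

(ii) *If it observes exact values of $f(x,\mu)$, or even the whole vector $(f_1(x),\dots,f_q(x))$, its cost is at least*

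$$\frac{c\,n}{\ln\tau}\cdot\frac{L\Delta}{\epsilon^2}.$$

**Proof.** Take the largest integer $J\ge0$ such that $30400L_0\sqrt q\,2^J\le\tau$, and let $d=\lfloor n/(4J+4)\rfloor$. The construction then fits in $R^n$. Replace each $f_i(x)$ by

$$\frac{400L_0\epsilon^2}{L}\,f_i\Big(\frac{Lx}{20L_0\epsilon}\Big).$$

By Proposition 5.1, regular data give Hessians bounded by $L$ and gap at most $\Delta$. The gradients are bounded by $Cq\epsilon(4/3)^J\le Cq\epsilon\sqrt\tau=Cq\sqrt{L\Delta}$. Thus Assumption 1 holds.

In the coordinates of the construction, an $\epsilon$-stationary point lies within $1/20$ of a point $\hat x$ at which $Df(\hat x,w)\ge-\|w\|/20$ for all $w$. By separation, some probability vector $\lambda$ satisfies

$$\Big\|\sum_i\lambda_i\nabla f_i(\hat x)\Big\|\le1/20.$$

The $\xi$-block of this vector is $\sqrt q\,\Gamma(\lambda-\mathbf 1/q)$. Hence $\sum_i|\lambda_i-1/q|\le1/(20\Gamma)$, and

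$$\|\nabla(Q+H_o)(\hat x)\|\le\frac1{20}+\sum_i|\lambda_i-1/q|\,\|\nabla H^i_o(\hat x)\|\le\frac1{10}.$$

Proposition 5.2 gives $s_o(\hat x)>1/2$. Since $s_o$ is $1.1$-Lipschitz, every $\epsilon$-stationary point has $s_o>1/8$.

Now $4^Jq\le\tau^2$ and $d\ge cn/\ln\tau$. If the constant in (11) is large enough, the exceptional probability in Proposition 5.3 and the probability of irregular data sum to at most $1/10$. A method with cost less than $2^JN_0$ therefore fails with probability at least $9/10$ on some regular instance. Finally,

$$2^JN_0\ge c\,\frac{\tau}{\sqrt q}\cdot\frac{qn}{\ln\tau\,\ln(2q)}.$$

This proves (i).

For (ii), use the construction with one component and repeat that component $q$ times. One value of $f$ then determines the whole vector and every $f(x,\mu)$, so the bound for one component applies. □

**Corollary 5.5.** *Fix $\sigma\in(0,1/4]$. For unconstrained problems satisfying (11) and $q\le n^{1/3-\sigma}$, the least cost of success with probability $9/10$ is as follows, up to powers of $\ell$.*

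| Information returned by one evaluation | Least cost |
|---|---|
| all the components $f_1(x),\dots,f_q(x)$ | $nL\Delta/\epsilon^2$ |
| the smoothing function $f(x,\mu)$ | $nL\Delta/\epsilon^2$ |
| the objective $f(x)$ | at least $\sqrt q\,nL\Delta/\epsilon^2$ |

Table 1: Comparison of the three kinds of information

**Proof.** Combine Theorems 4.3 and 5.4, noting that the components determine $f(x,\mu)$. □

For example, take $q=\lfloor n^{1/4}\rfloor$, $\tau=n$ and $G=Cq\sqrt{L\Delta}$. Then $n^{2+o(1)}$ values of the smoothing function are necessary and sufficient, whereas at least $n^{17/8-o(1)}$ values of the maximum are necessary.

These comparisons are asymptotic. The logarithmic factor in (8) is large, and we make no claim about practical performance. We have not determined the optimal power of $q$ in the last row of Table 1, or whether the second term in (8) is necessary when $r$ exceeds $n^{1/3}$.

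## A. Appendix

The following proposition bounds what exact values of a maximum reveal about the sum of its slopes.

**Proposition A.1.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $a_1,\dots,a_q$ be independent $N(0,I_d)$ vectors, and let $v=(qd)^{-1/2}\sum_ia_i$. Suppose that a deterministic procedure makes $N\le c_0qd/\ln(2q)$ adaptive queries $(b,u)\in R^q\times R^d$, receives $\max_i(b_i+a_i^Tu)$ for each, and returns a vector $p$ with $\|p\|\le1$. Then*

$$\Pr(v^Tp>1/8)\le Ce^{-cd}.$$

**Proof.** We use two standard facts about a standard Gaussian measure $\gamma$ on an affine subspace, conditioned on a convex set of measure $w>0$.

- The conditioned measure is at quadratic Wasserstein distance at most $\sqrt{2\ln(1/w)}$ from $\gamma$ [20].
- Under it, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [21].

Call the least maximizing index of a query its *label*. Let $\mathcal G$ be the information consisting of all the answers and labels.

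For a fixed sequence $\iota\in\{1,\dots,q\}^N$, consider the run in which query $t$ is answered by $b_{\iota_t}+a_{\iota_t}^Tu$. This run makes adaptive linear measurements, each involving one vector $a_i$. Given its answers, $a=(a_1,\dots,a_q)$ has a standard Gaussian law $\gamma^\iota$ on a product of affine subspaces of total codimension at most $N$.

The true run has labels $\iota$ exactly when, at every query $t$ of this auxiliary run, each $b_i+a_i^Tu$ is at most the answer, and strictly less for $i<\iota_t$. Given the answers, these conditions define a product $\mathcal C^\iota$ of convex sets. When they hold, the two runs coincide. Therefore the law of $a$ given $\mathcal G$ is $\gamma^\iota$ conditioned on $\mathcal C^\iota$, where $\iota$ is the true sequence of labels. In particular, the vectors $a_i$ remain conditionally independent.

Write $w^\iota=\gamma^\iota(\mathcal C^\iota)$, and let $w$ be its value for the true labels. For $t>0$,

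$$\Pr(w\le t)=\sum_\iota\mathbb E\big[w^\iota\mathbf 1_{\{w^\iota\le t\}}\big]\le q^Nt.$$

Except with probability $e^{-c_0d}$, we thus have $\ln(1/w)\le N\ln q+c_0d\le2c_0qd$.

Let $\operatorname{Var}$ denote the trace of the covariance matrix. Its square root is $1$-Lipschitz for the quadratic Wasserstein distance. The first fact and $N\le2c_0qd$ give

$$\sqrt{\operatorname{Var}(a\mid\mathcal G)}\ge\sqrt{qd}\,\big(\sqrt{1-2c_0}-2\sqrt{c_0}\big).$$

For $c_0$ small enough, conditional independence yields

$$\operatorname{Var}(v\mid\mathcal G)=\operatorname{Var}(a\mid\mathcal G)/(qd)\ge0.999.$$

On the other hand, $v\sim N(0,I_d/d)$, so $\mathbb E(\|v\|^2-1.001)^+\le Ce^{-cd}$. By Markov's inequality, $\mathbb E(\|v\|^2\mid\mathcal G)\le1.002$ except with probability $Ce^{-cd}$. Outside these exceptional events,

$$\|\mathbb E(v\mid\mathcal G)\|^2\le0.003<1/16^2.$$

Given $\mathcal G$, the vector $p$ is fixed, and $v^Tp$ is a $d^{-1/2}$-Lipschitz function of $a$ with mean at most $1/16$. The second fact bounds the conditional probability of $v^Tp>1/8$ by $e^{-d/512}$. □
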